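# Critical solutions of nonlinear equations: asymptotically dense attraction for Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a smooth mapping Φ is 2-regular at a singular solution in a nonzero null direction of its Jacobian. Izmailov, Kurennoy and Solodov proved that a class of perturbed Newton methods converges to this solution from a small truncated cone around that direction. They left open whether the domain of attraction has density one, as it does for the basic Newton method. We show that it does for all measurable perturbations in their class, provided these are multiplied by a real factor outside a set of Hausdorff dimension zero. This exceptional set can be uncountable, but it is empty if the perturbations have analytic leading terms. The result extends to higher-order singularities satisfying the corresponding regularity condition. In the 2-regular case we obtain star-like domains of density one for the Levenberg–Marquardt method with regularization $\|\Phi\|^\tau$, $\tau>1$, for the stabilized Newton–Lagrange method with $\tau\ge1$, and for the Euclidean LP-Newton method under all but finitely many scalings of the variable. Examples show that density one can fail for the Levenberg–Marquardt method with $0<\tau\le1$ and for the LP-Newton method with the $l_\infty$-norm.

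**Keywords** Newton method · Critical solutions · 2-Regularity · Domain of attraction · Levenberg–Marquardt method · LP-Newton method · Stabilized sequential quadratic programming

**Mathematics Subject Classification** 65H10 · 65K10 · 90C33

## 1 Introduction

Let $\Phi:\mathbb R^p\to\mathbb R^p$, and let $\bar u$ be a singular, possibly nonisolated, solution of

$$\Phi(u)=0. \tag{1}$$

The perturbed Newton method (pNM) of Izmailov, Kurennoy and Solodov [9] passes from an iterate $u$ to $u^+=u+v$, where

$$\Phi(u)+(\Phi'(u)+\Omega(u))v=\omega(u). \tag{2}$$

The terms $\Omega$ and $\omega$ may describe inexactness or a deliberate stabilization. Every method considered below stops if it hits a solution.

To state what is known, we translate $\bar u$ to $0$ and put $A=\Phi'(0)$, $N=\ker A$ and $n=\dim N$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$ and $\mathbb S$ the unit sphere. We decompose $u=u_1+u_2$ with $u_1\in N^\perp$, $u_2\in N$, and we always write $t=\|u\|$ and $d=u/t$.

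**Assumption (A$_m$)** Here $m\ge2$ is an integer. The mapping $\Phi$ is differentiable near $0$, and for some homogeneous polynomial mapping $H:\mathbb R^p\to(\operatorname{im}A)^\perp$ of degree $m$,

$$\Phi'(u)=A+O(t),\qquad \Pi\Phi'(u)=H'(u)+O(t^m). \tag{3}$$

Moreover, with $M(u)=H'(u)|_N$ and $P(u)=\det M(u)$ (in fixed orthonormal bases), there exists $\bar v\in N\cap\mathbb S$ such that $P(\bar v)\ne0$.

The polynomial $P$ is homogeneous of degree $n(m-1)$. The mean-value theorem gives

$$\Phi(u)=Au_1+O(t^2),\qquad \Pi\Phi(u)=H(u)+O(t^{m+1}). \tag{4}$$

Since $mH(\bar v)=M(\bar v)\bar v\ne0$, the null direction $\bar v$ is not tangent to the solution set. Hence $0$ is a critical solution in the sense of [10].

Under the smoothness assumed in [9], (3) holds with $m=2$ and $H(u)=\frac12\Pi\Phi''(0)[u,u]$. The condition $P(\bar v)\ne0$ is then exactly 2-regularity in the direction $\bar v$. The case $m>2$ goes back to Griewank [8]; there 2-regularity fails in every direction.

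**Definition 1** Let $q=1-1/m$. A sequence $\{u^k\}$ *converges regularly* if

- $q^{-k}u^k\to z$ for some $z\in N$ with $P(z)\ne0$;
- $u_1^{k+1}=O(\|u^k\|^2)$;
- $\|u^k\|$ is strictly decreasing for $k\ge1$.

The *domain of attraction* of a method is the set of starting points from which it is well defined and generates only regularly convergent sequences.

**Definition 2** A set has *density one* if it contains a measurable set whose share of the volume of the ball $\{\|u\|\le r\}$ tends to $1$ as $r\to0$. An open set $U$ of density one is a *dense star-like domain* if $U\cup\{0\}$ is star-like with respect to $0$.

The main result of [9], Theorem 1 there, concerns $m=2$ and perturbations satisfying

$$\Omega(u)=O(t),\qquad \omega(u)=O(t^2),\qquad \|\Pi\Omega(u)\|+t^{-1}\|\Pi\omega(u)\|=O(\|u_1\|+t^2). \tag{5}$$

It gives convergence with ratio $1/2$ from a truncated cone

$$K(\bar v,\delta)=\{u\mid 0<t<\delta,\ \|d-\bar v\|<\delta\}.$$

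For the basic Newton method, Griewank [8, Theorem 6.1] had obtained a star-like domain of density one. At the end of [9, Sect. 2] it is remarked that an analogue for pNM seems out of reach without restrictive assumptions on the perturbations, and that none is known for the specific methods treated there when $A\neq0$.

The cone analysis, whose earlier forms include [2], has since been extended to constrained equations [6] and to semismooth derivatives [5], and developed further in [1, 11]. Dense domains have been studied for the basic method with reduced smoothness [13] or with linesearch [7], and for Broyden's method preceded by a Newton-like step [12]. To our knowledge, the question from [9] has remained open.

In Sect. 2 we multiply the perturbations by a factor $\theta$. We prove that (5) and measurability suffice for density one, except for a set of factors of Hausdorff dimension zero, and that some exceptions are unavoidable. We also give conditions under which there are no exceptions. Section 3 treats the three algorithms considered in [9].

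Two ideas are taken from Griewank [8]: the first step brings the iterate close to $N$, and a polynomial identifies the directions for which this step is unsuccessful. The elimination in Lemma 1 follows [8, 9]. What we add is an invariant set that approaches the irregular directions at a power rate, a counting argument in $\theta$, and the analysis of the first step of the specific methods.

Norms are Euclidean unless stated otherwise, and $t^+$, $d^+$ refer to $u^+$. The letters $C$ and $c$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, do not depend on the current point, which is always taken sufficiently close to $0$.

## 2 Dense attraction of pNM iterates to a critical solution

Assumption (A$_m$) is in force throughout this section. We first examine one step, with a matrix $\Omega$ and a vector $\omega$ such that

$$\|\Omega\|\le Lt,\quad \|\omega\|\le Lt^2,\quad \|\Pi\Omega\|\le Lt^{m-1},\quad \|\Pi\omega\|\le Lt^m \tag{6}$$

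for a fixed $L>0$. Define the bounded quantities

$$G=M(d)+t^{1-m}\Pi\Omega|_N,\qquad b=(m-1)H(d)+t^{1-m}\Pi\Omega d+t^{-m}\Pi\omega,\qquad g=|\det G|. \tag{7}$$

**Lemma 1** *There is $C_0>0$ such that, if $t>0$ is small, (6) holds and $g\ge C_0t$, then (2) has a unique solution, and*

$$\|u^+\|\le Ct/g,\qquad \|u_1^+\|\le Ct(t+\|u^+\|),\qquad \|u^+-tG^{-1}b\|\le Ct^2/g^2 .$$

*Proof* Put $J=\Phi'(u)+\Omega$. By (3) and (6), every $w\in\mathbb R^p$ satisfies

$$Jw=Aw_1+O(t\|w\|),\qquad t^{1-m}\Pi Jw=Gw_2+O(\|w_1\|+t\|w\|).$$

As $A$ is injective on $N^\perp$, it follows that

$$\|w_1\|+\|Gw_2-t^{1-m}\Pi Jw\|\le C(\|Jw\|+t\|w\|). \tag{8}$$

Boundedness of $G$ gives $g\le C$ and $\|G^{-1}\|\le C/g$. Therefore

$$\|w\|\le (C/g)\left(t^{1-m}\|\Pi Jw\|+\|Jw\|+t\|w\|\right). \tag{9}$$

For large $C_0$ the last term is absorbed by the left-hand side. In particular, $J$ is nonsingular.

Equation (2) reads $Ju^+=\Phi'(u)u-\Phi(u)+\Omega u+\omega$. By (3), (4) and Euler's identity $H'(u)u=mH(u)$,

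$$Ju^+=O(t^2),\qquad t^{1-m}\Pi Ju^+=tb+O(t^2).$$

With $w=u^+$, (9) yields the first estimate and (8) the second. Also by (8), $\|u_1^+\|+\|Gu_2^+-tb\|\le Ct^2/g$, which yields the third. □

Next we construct an invariant set. For $\alpha\in(0,1/6]$, $\kappa\in[1/2,1)$ and $\varepsilon>0$, let

$$T=\{u\mid 0<t<\varepsilon,\ \|u_1\|<t^{1+\kappa},\ |P(d)|>t^\alpha\}.$$

**Lemma 2** *Fix $L,\alpha,\kappa$, and let $\varepsilon$ be sufficiently small. If $u\in T$, (6) holds, and*

$$\|\Pi\Omega\|\le Lt^{m-1+3\alpha},\qquad \|\Pi\omega\|\le Lt^{m+3\alpha}, \tag{10}$$

*then $u^+$ is uniquely defined, belongs to $T$, and satisfies*

$$u^+=qu+O(t^{1+2\alpha}),\qquad u_1^+=O(t^2). \tag{11}$$

*Any sequence generated by such steps from $u^0\in T$ converges regularly, and its directions satisfy $\|d^k-d^0\|\le C\|u^0\|^{2\alpha}$.*

*Proof* We have $G=M(d)+O(t^{3\alpha})$, so $g\ge t^\alpha/2$ and Lemma 1 applies. Since $\|d_1\|<t^\kappa\le t^{3\alpha}$, Euler's identity gives

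$$b=qM(d)d_2+O(t^{3\alpha})=qGd_2+O(t^{3\alpha}).$$

Hence $G^{-1}b=qd+O(t^{2\alpha})$. As $t^2/g^2\le4t^{1+2\alpha}$, Lemma 1 gives (11). Consequently,

$$t^+=qt\,(1+O(t^{2\alpha})),\qquad d^+=d+O(t^{2\alpha}). \tag{12}$$

Put $\bar q=(1+q)/2$. For small $\varepsilon$ we obtain $qt/2\le t^+\le\bar qt$, and

$$\|u_1^+\|\le Ct^2<(t^+)^{1+\kappa},\qquad |P(d^+)|\ge t^\alpha-Ct^{2\alpha}>(\bar qt)^\alpha\ge(t^+)^\alpha .$$

Thus $u^+\in T$.

Along a sequence of such steps, $t_k=\|u^k\|$ satisfies $\sum_kt_k^{2\alpha}\le Ct_0^{2\alpha}$. By (12), $q^{-k}t_k$ has a positive limit, $\|d^k-d^0\|\le Ct_0^{2\alpha}$, and $d^k$ converges to some $d^*$. Finally, $d^*\in N$ by (11), and $|P(d^*)|\ge t_0^\alpha-Ct_0^{2\alpha}>0$. □

It remains to find the points from which a method enters $T$. Call $\bar d\in\mathbb S$ a *good direction* for the method if, as $t\to0+$ and $d\to\bar d$,

- the next iterate exists, and every choice of it satisfies $u^+=O(t)$ and $u_1^+=O(t^2)$;
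- every accumulation point $z$ of $u^+/t$ satisfies $P(z)\ne0$.

**Lemma 3** *If $\bar d$ is good, then one step maps $K(\bar d,\delta)$ into $T$ for some $\delta>0$. If almost every direction is good, then one step maps a dense star-like domain into $T$.*

*Proof* If the first assertion fails, there is a sequence with $t\to0$, $d\to\bar d$ and $u^+\notin T$. Pass to a subsequence with $u^+/t\to z$. Then $t^+/t\to\|z\|>0$, $u_1^+=O((t^+)^2)$, and $P(d^+)\to P(z/\|z\|)\neq0$. So eventually $u^+\in T$, a contradiction.

For the second assertion, let $U$ be the union of these cones over all good directions. It is open, and $U\cup\{0\}$ is star-like. For almost every $u$ we have $ru\in U$ for all small $r>0$. Dominated convergence gives density one. □

We can now state the main result. For $m=2$ and $\nu=1$, its condition (13) is precisely (5).

**Theorem 1** *Let (A$_m$) hold. Suppose that, for some $\nu>0$,*

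$$\Omega(u)=O(t),\quad \omega(u)=O(t^2),\quad \|\Pi\Omega(u)\|+t^{-1}\|\Pi\omega(u)\|=O\left(t^{m-2}(\|u_1\|+t^{1+\nu})\right). \tag{13}$$

*For $\theta\in\mathbb R$, let $\mathcal A_\theta$ be the domain of attraction of pNM with the perturbations $\theta\Omega$ and $\theta\omega$.*

*(a) For every $\theta$ and every $\bar v\in N\cap\mathbb S$ with $P(\bar v)\ne0$, the set $\mathcal A_\theta$ contains $K(\bar v,\delta)$ for some $\delta>0$.*

*(b) If $\Omega$ and $\omega$ are Lebesgue measurable, then $\mathcal A_\theta$ has density one for all $\theta$ outside a set of Hausdorff dimension zero. For almost all $\theta$, the part of the ball of radius $r$ outside $\mathcal A_\theta$ lies in a set of relative volume $O(r^\gamma)$, where $\gamma>0$ depends only on $n,m,\nu$.*

*(c) Suppose that $t^{1-m}\Pi\Omega(td)$ and $t^{-m}\Pi\omega(td)$ converge as $t\to0+$, uniformly in $d\in\mathbb S$, to continuous mappings. Then $\mathcal A_\theta$ contains a dense star-like domain for all but countably many $\theta$.*

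*(d) If the limits in (c) are real analytic on $\mathbb S\setminus N$, then $\mathcal A_\theta$ contains a dense star-like domain for every $\theta$.*

*Proof* We may assume $\nu\le1/2$. Set $\alpha=\nu/3$, $\beta=\nu/6$ and $\kappa=1/2$. For fixed $\theta$, (13) implies (6) near $0$ and (10) on $T$, with a suitable $L$. By Lemma 2, $u\in\mathcal A_\theta$ whenever $u^+$ is uniquely defined and lies in $T$.

Form $G$ and $b$ from $\theta\Omega(u)$ and $\theta\omega(u)$ as in (7), and define

$$D(u,\theta)=\det G\cdot P(w),\qquad w=(\operatorname{adj}G)\,b\in N .$$

Since $G$ and $b$ are affine in $\theta$, the function $D(u,\cdot)$ is a polynomial of degree at most $\ell=n+n^2(m-1)$. Its value at $\theta=0$ is $D_0(d)$, where

$$D_0(u)=P(u)\,P\big((m-1)(\operatorname{adj}M(u))H(u)\big)$$

is a homogeneous polynomial. It is nontrivial, because Euler's identity gives $D_0(\bar v)=P(\bar v)P(qP(\bar v)\bar v)\ne0$.

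We claim that for every $\theta$ there is $\varepsilon_\theta>0$ such that

$$W_\theta=\{u\mid 0<t<\varepsilon_\theta,\ |D(u,\theta)|\ge t^\beta\}\subset\mathcal A_\theta. \tag{14}$$

Let $u\in W_\theta$. As $G$ and $w$ are bounded, we have $g\ge ct^\beta$ and $|P(w)|\ge ct^\beta$, and hence $\|w\|\ge ct^\beta$. Thus $z=G^{-1}b=w/\det G$ satisfies

$$ct^\beta\le\|z\|\le Ct^{-\beta},\qquad |P(z/\|z\|)|\ge ct^\beta .$$

Lemma 1 applies and gives $\|u^+-tz\|\le Ct^{2-2\beta}\le Ct^{1-3\beta}\|tz\|$. Since $\beta\le1/12$, for small $t$ we obtain

$$ct^{1+\beta}\le t^+\le Ct^{1-\beta},\qquad \|u_1^+\|\le Ct^{2-\beta},\qquad |P(d^+)|\ge ct^\beta .$$

The inequalities $2-\beta>\frac32(1+\beta)$ and $\beta<\alpha(1-\beta)$ now show that $u^+\in T$. This proves (14).

(a) As $t\to0$ and $d\to\bar v$, the perturbation terms in (7) are $O(\|d_1\|+t^\nu)$ and tend to zero. Hence $D(u,\theta)\to D_0(\bar v)\ne0$, and (14) applies.

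(b) It suffices to consider $|\theta|\le R$ for a fixed integer $R$. Let $f(r,\theta)$ be the share of the ball of radius $r$ on which $|D(u,\theta)|<r^\beta$. Let $e(r)$ be the share on which $|D_0(d)|<r^{\beta/2}$.

We first bound $e(r)$. Put $j=\deg D_0$. On each line parallel to $\bar v$, $D_0$ is a polynomial of degree $j$ with leading coefficient $D_0(\bar v)$. Factoring it shows that $\{|D_0|<\delta\}$ meets this line in a set of length $O(\delta^{1/j})$. Since $|D_0(u)|\le|D_0(d)|$ in the unit ball, Fubini's theorem gives $e(r)=O(r^{\beta/(2j)})$.

Put $h=(1+R)r^{\beta/(2\ell)}$, with $r$ so small that $h\le1$. Take a point $u$ of the ball with $|D_0(d)|\ge r^{\beta/2}$, and write

$$D(u,\theta)=D_0(d)\prod_\zeta(1-\theta/\zeta),$$

where $\zeta$ runs over at most $\ell$ complex roots. If $|\theta-\zeta|\ge h$, then

$$|1-\theta/\zeta|\ge\frac{|\zeta-\theta|}{|\zeta-\theta|+R}\ge\frac h{1+R}=r^{\beta/(2\ell)} .$$

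So $|D(u,\theta)|<r^\beta$ is possible only if $\theta$ is at distance less than $h$ from a root.

Now let $\Theta\subset[-R,R]$ be a set whose points are at least $2h$ apart. For each $u$ as above, the inequality $|D(u,\theta)|<r^\beta$ holds for at most $\ell$ points of $\Theta$. Integration over the ball gives

$$\sum_{\theta\in\Theta}\big(f(r,\theta)-e(r)\big)\le\ell .$$

For $\eta>0$, apply this to a maximal $2h$-separated subset of

$$E(r,\eta)=\{\theta\in[-R,R]\mid f(r,\theta)>e(r)+\eta\}.$$

It follows that $E(r,\eta)$ is covered by at most $\ell/\eta$ intervals of length $4h$.

Take $r_i=2^{-i}$, with the corresponding $h_i$. Since $\sum_i\ell i(4h_i)^s<\infty$ for every $s>0$, the set of $\theta$ belonging to infinitely many $E(r_i,1/i)$ has Hausdorff dimension zero. For all other $\theta$ we have $f(r_i,\theta)\to0$. For small $r\in(r_{i+1},r_i]$, the share of the ball of radius $r$ outside $W_\theta$ is at most $2^pf(r_i,\theta)$. Hence $W_\theta$ has density one.

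Finally, $E(r_i,h_i^{1/2})$ is covered by intervals of total length at most $4\ell h_i^{1/2}$, and these lengths are summable. By the Borel–Cantelli lemma, almost every $\theta$ belongs to only finitely many of these sets. This gives the rate with $\gamma=\min\{\beta/(2j),\beta/(4\ell)\}$.

(c) Now $G$, $b$ and $D(u,\theta)$ have limits as $t\to0$ and $d\to\bar d$. The limit $D_*(\bar d,\theta)$ of $D$ is continuous in $\bar d$ and is a polynomial of degree at most $\ell$ in $\theta$, with $D_*(\bar d,0)=D_0(\bar d)$. By Lemma 1, every direction outside

$$Z_\theta=\{\bar d\in\mathbb S\mid D_*(\bar d,\theta)=0\}$$

is good. Almost every $\bar d$ has $D_0(\bar d)\ne0$ and so belongs to at most $\ell$ of the sets $Z_\theta$. Hence the normalized measures of any finitely many distinct $Z_\theta$ sum to at most $\ell$. Only countably many of these measures can be positive, and Lemma 3 applies to all other $\theta$.

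(d) By (13), the limits in (c) vanish on $N\cap\mathbb S$. If $N=\mathbb R^p$, then $D_*=D_0$ and we are done. Otherwise $\mathbb S\setminus N$ has one or two components, and $\bar v$ lies in the closure of each. Since $D_*(\bar v,\theta)=D_0(\bar v)\ne0$, the analytic function $D_*(\cdot,\theta)$ does not vanish identically on any component. So $Z_\theta$ is a null set for every $\theta$. □

*Remark 1* In (a), Lemma 1 gives $u^+/t\to q\bar v$ as $t\to0$ and $d\to\bar v$. By Lemma 2, for small $\delta$ the norms of the iterates therefore decrease from the start, and the iterates stay in any prescribed cone around $\bar v$. Thus Theorem 1 contains all assertions of [9, Theorem 1]. Part (d) with $\Omega\equiv0$ and $\omega\equiv0$ gives Griewank's dense domain. It also covers all perturbations satisfying (13) with $\Pi\Omega=o(t^{m-1})$ and $\Pi\omega=o(t^m)$.

The following example shows that the exceptional set in (b) can be uncountable, and that analyticity in (d) cannot be replaced by infinite differentiability.

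*Example 1* Let $u=(s,x,y)$ and $\Phi(u)=(s,xy,x^2)$. The solution set is the $y$-axis, and (A$_2$) holds with $N=\{s=0\}$ and $P(u)=-2x^2$.

Take a $C^\infty$ function $\chi:\mathbb S\to[0,1]$ such that $\chi(d)=0$ if $|s|\le t/4$ and $\chi(d)=1$ if $|s|\ge t/2$. Take also a sequence $\{\theta_i\}\subset[1,2]$, and let $V=\{u\mid s=0,\ 0<|x|\le y^2\}$. Put $\Omega\equiv0$ and $\omega=\Phi$ on $V$. Outside $V$, put

$$\omega(u)=-\theta_i^{-1}\chi(d)\,(0,\,xy/2,\,x^2)\quad\text{for }2^{-i-1}<t\le2^{-i},\ \ i=0,1,\dots,$$

and $\omega(u)=0$ for $t=0$ or $t>1$. Since $\Phi(u)=O(t^3)$ on $V$, condition (5) holds.

Let $\theta\in[1,2]$ and $|\theta-\theta_i|<2^{-i-4}$. Consider the points with $2^{-i-1}<t\le2^{-i}$, $|s|\ge t/2$, $|y|\ge t/2$ and $x\ne0$. They fill a fixed positive share of the ball of radius $2^{-i}$. For each of them,

$$u^+=\big(0,\ (1-\theta/\theta_i)x/2,\ y/2\big),\qquad |x^+|\le t^2/16\le(y^+)^2 .$$

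So $u^+$ is either a nonzero solution or a point of $V$. On $V$ the iteration is $u\mapsto\frac{1+\theta}2u$, which preserves $V$ and does not decrease the norm. Hence density one fails whenever $|\theta-\theta_i|<2^{-i-4}$ for infinitely many $i$.

If $\{\theta_i\}$ is dense in $[1,2]$, these $\theta$ form a dense $G_\delta$ subset of $[1,2]$, which is uncountable. If $\theta_i\equiv1$, the limits in (c) exist and are $C^\infty$, yet $\theta=1$ is exceptional.

## 3 Applications to specific algorithms

In this section $v_N$ denotes the basic Newton step at $u$. By Lemma 2, it exists and is nonzero on $T$, with $v_N=O(t)$. By Lemma 1, it also exists and is $O(t)$ as $t\to0$ and $d\to\bar d$, whenever $P(\bar d)\ne0$.

### 3.1 Levenberg–Marquardt method

For a parameter $\sigma>0$, the step $v$ of this method minimizes $\|\Phi(u)+\Phi'(u)v\|^2+\sigma\|v\|^2$. Write $\omega=\Phi(u)+\Phi'(u)v$, so that (2) holds with $\Omega=0$. The optimality condition, and comparison with $v_N$ when it exists, give

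$$\Phi'(u)^{\rm T}\omega+\sigma v=0,\qquad \|\omega\|^2+\sigma\|v\|^2\le\sigma\|v_N\|^2. \tag{15}$$

For $P(d)\ne0$ and $\mu\ge0$, define

$$z(d,\mu)=\big(M(d)^{\rm T}M(d)+\mu I\big)^{-1}\big((m-1)M(d)^{\rm T}H(d)+\mu d_2\big)\in N .$$

With $z(d,\infty)=d_2$, this mapping is continuous on $\{P\ne0\}\times[0,\infty]$.

**Lemma 4** *Let (A$_m$) hold. Let $t\to0$ and $d\to\bar d$ with $P(\bar d)\ne0$, and let $0<\sigma=O(t)$. Then, with $\mu=\sigma/t^{2m-2}$,*

$$u^+=t\,z(d,\mu)+O(t^2),$$

$$(I-\Pi)\omega=O(\sigma t+t^{2m-1}),\qquad \Pi\omega=M(u)u_2^+-(m-1)H(u)+O(t^{m+1}). \tag{16}$$

*Proof* By (15), $v=O(t)$. Then (3) and (4) give $\Pi\omega=O(t^m)$ and $\Phi'(u)^{\rm T}\Pi\omega=O(t^{2m-1})$. Since $A^{\rm T}$ is injective on $\operatorname{im}A$, the first relation in (15) yields the first estimate in (16).

In particular, $\omega=O(t^2)$. As $\omega=Au_1^++O(t^2)$, we get $u_1^+=O(t^2)$. The second estimate in (16) now follows from (3), (4) and Euler's identity.

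Project the first relation in (15) onto $N$. Because $\operatorname{im}A^{\rm T}=N^\perp$, the contribution of $(I-\Pi)\omega$ is $O(\sigma t^2+t^{2m})$. Thus

$$M(u)^{\rm T}\big(M(u)u_2^+-(m-1)H(u)\big)+\sigma(u_2^+-u_2)=O(\sigma t^2+t^{2m}).$$

Dividing by $t^{2m-1}$, we obtain

$$\big(M(d)^{\rm T}M(d)+\mu I\big)\big(u_2^+/t-z(d,\mu)\big)=O((1+\mu)t).$$

The matrix on the left has an inverse of norm at most $C/(1+\mu)$, which completes the proof. □

**Corollary 1** *Let (A$_m$) hold, and let $\sigma=\theta\|\Phi(u)\|^\tau$ with any $\theta>0$ and $\tau>m-1$. Then the domain of attraction of the Levenberg–Marquardt method contains a dense star-like domain.*

*Proof* Choose $\kappa\in[1/2,1)$ and $\alpha\in(0,1/6]$ such that $\tau(1+\kappa)/2\ge m-1+3\alpha$. On $T$ we have $\Phi(u)=O(t^{1+\kappa})$, so by (15),

$$\|\omega\|\le\sqrt\sigma\,\|v_N\|=O(t^{m+3\alpha}).$$

Hence Lemma 2 applies on $T$. By Lemma 3, it suffices to show that almost every direction is good.

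If $A=0$ and $P(\bar d)\ne0$, then $u\in T$ for small $t$ and $d$ near $\bar d$. So $\bar d$ is good by (11).

Let $A\ne0$, $\bar d\notin N$ and $P(\bar d)\ne0$. Then $\sigma=O(t)$, and $\mu$ tends to

$$\mu(\bar d)=\begin{cases}\infty,&\tau<2m-2,\\ \theta\|A\bar d\|^{2m-2},&\tau=2m-2,\\ 0,&\tau>2m-2.\end{cases}$$

By Lemma 4, $\bar d$ is good if $P(\pi(\bar d))\ne0$, where $\pi(d)=z(d,\mu(d))$. In each case $\pi$ is a homogeneous rational mapping of $d\in\mathbb R^p$. It is defined at $\bar v$, where it equals $\bar v$ or $q\bar v$. Hence $P\circ\pi$ is a nontrivial rational function, and it is nonzero almost everywhere on $\mathbb S$. □

For $m=2$, [9, Corollary 1] gives a cone of convergence for $\tau\ge2$, or for $\tau\ge3/2$ if $A=0$. Corollary 1 gives a dense domain for all $\tau>1$, and this range is optimal.

*Example 2* Let $\Phi(x,y)=(2xy,x^2)$. This is [9, Example 1] after a translation, and it satisfies (A$_2$). Take $\sigma=\|\Phi\|^\tau$ with $0<\tau\le1$. With $\eta=\sigma/4$ and $\Delta=(x^2+\eta)^2+\eta y^2$, solving the linear system in (15) gives

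$$\frac{x-x^+}{x}=\frac{x^2(x^2+\eta)+2\eta y^2}{2\Delta},\qquad \frac{y-y^+}{y}=\frac{x^2(x^2+2\eta)}{2\Delta}.$$

Consider the sector $0<x\le y/4$, $y\le1$. Both fractions lie in $(0,1)$ there. Also $\|\Phi\|\le1$, so $\eta\ge xy/2\ge x^2$. Therefore

$$\frac{y-y^+}{y}\le\frac{3x^2}{2y^2}\cdot\frac{x-x^+}{x}.$$

It follows that $x/y$ decreases, so the sector is invariant, and that $y-y^+\le x-x^+$. Hence $y^k\ge y^0-x^0>0$ for all $k$. No sequence started in the sector converges to $0$. This accounts for the lack of density observed numerically for $\tau=1$ in [9].

### 3.2 LP-Newton method

After elimination of the auxiliary scalar variable, the subproblem of the LP-Newton method [4] is the case $\theta=1$ of

$$\text{minimize}\quad\max\left\{\frac{\|\Phi(u)+\Phi'(u)v\|}{\theta\|\Phi(u)\|},\ \|v\|\right\},\qquad v\in\mathbb R^p. \tag{17}$$

A general $\theta>0$ corresponds to applying that method in the variable $\theta u$. Here the answer depends on the norm.

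**Corollary 2** *Let (A$_2$) hold, and let the norms in (17) be Euclidean. For all but finitely many $\theta>0$, the domain of attraction of the method contains a dense star-like domain.*

*Proof* Let $\Phi(u)\ne0$, let $\Phi'(u)$ be nonsingular, and let $v$ solve (17). Put $\omega=\Phi(u)+\Phi'(u)v$. The two terms in (17) are equal, since otherwise a small move of $v$ towards $0$ or towards $v_N$ would reduce the maximum. They are positive because $\Phi(u)\ne0$. Thus

$$\|\omega\|=\theta\|\Phi(u)\|\,\|v\|,\qquad \|v\|\le\|v_N\|. \tag{18}$$

Both terms have nonzero gradients at $v$, and a convex combination of these gradients vanishes. So $v$ is a Levenberg–Marquardt step for some $\sigma>0$. By (15) and (18), $\sigma\le C\|\omega\|/\|v\|=O(t)$.

Take $\kappa=1/2$ and $\alpha=1/6$. On $T$, (18) gives $\omega=O(t^{5/2})$, so Lemma 2 applies. The case $A=0$ is now settled as in Corollary 1.

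Let $A\ne0$. Almost every $\bar d\in\mathbb S$ satisfies

$$\bar d\notin N,\qquad P(\bar d)P(\bar d_2)\ne0. \tag{19}$$

For such $\bar d$, Lemma 4 gives $u^+=O(t)$ and $u_1^+=O(t^2)$. It also shows that each accumulation point of $u^+/t$ is $z=z(\bar d,\mu)$, where $\mu\in[0,\infty]$ is the limit of $\sigma/t^2$ along a subsequence.

If $\mu=\infty$, then $P(z)=P(\bar d_2)\ne0$. If $\mu<\infty$, then (16) and (18) yield

$$\|M(\bar d)z-H(\bar d)\|=\theta\|A\bar d\|\,\|z-\bar d\|. \tag{20}$$

Let $Z$ be the set of pairs $(\bar d,\theta)$, with $\bar d\in\mathbb S$ satisfying (19), for which (20) and $P(z)=0$ hold with $z=z(\bar d,\mu)$ for some $\mu\in[0,\infty)$. A direction satisfying (19) is good unless $(\bar d,\theta)\in Z$.

Fix $\bar d$. The rational function $P(z(\bar d,\cdot))$ is nonzero at infinity, so it has finitely many zeros. Each zero determines $\theta$ through (20), because $\|A\bar d\|\,\|z-\bar d\|>0$. Thus the semialgebraic set $Z$ has finite fibers over $\mathbb S$.

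We use the fiber dimension formula [3, Chapter 4]: under a coordinate projection of a semialgebraic set, the points whose fibers have dimension $j$ form a semialgebraic set $Y$, and the part lying over $Y$ has dimension $\dim Y+j$. Projecting onto $\mathbb S$, we get $\dim Z\le p-1$. Projecting onto the $\theta$-axis, we see that only finitely many $\theta$ have a fiber of dimension $p-1$. All other fibers are null sets in $\mathbb S$, and Lemma 3 applies. □

We do not know whether the finite exceptional set in Corollary 2 is always empty. For the $l_\infty$-norm, which makes the subproblem a linear program, the standard method can fail on an open truncated cone, whichever solutions of the subproblems are chosen.

*Example 3* Take $\theta=1$, the $l_\infty$-norm, and

$$\Phi(s,x,y)=\big(s,\ x(y-x)-s(e^x-1),\ x^2/2\big).$$

The solution set is the $y$-axis, and (A$_2$) holds with $P=-x^2$. Write $f=\|\Phi(u)\|_\infty$. Problem (17) is to minimize $\rho$ subject to

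$$\|v\|_\infty\le\rho,\qquad \|\Phi(u)+\Phi'(u)v\|_\infty\le\rho f .$$

By Taylor's formula, $f^+\le\rho f+C\rho^2$ for bounded $u$ and $\rho$.

Let $\delta\in(0,1/10]$ be small, and start from any point with

$$0<x/2<s<x<\delta y,\qquad Y:=y<\delta .$$

Then $f=s$. The gradient of the second component $\Phi_2$ is $(1-e^x,\ y-2x-se^x,\ x)$, with signs $(-,+,+)$. Feasibility requires $v_s\le-s+\rho s$, $v_x\ge-\rho$ and $v_y\ge-\rho$. Hence

$$\Phi_2(u)+\Phi_2'(u)v\ge(x-\rho)(y-x)+\rho s,$$

with equality only if all three bounds are attained. As the left-hand side is at most $\rho s$, we get $\rho\ge x$. For $\rho=x$ the only candidate is $v=(xs-s,-x,-x)$. It is feasible, because $s<x$ and $x^2/2<xs$. Therefore

$$u^1=(xs,\ 0,\ y-x),\qquad f_1=xs\le\delta^2Y^2 .$$

At $u^1$, the step $(-f_1,0,0)$ has zero linearized residual. So the optimal $\rho$ is at most $f_1$, and $f_2\le C\delta^4Y^4$. Moreover, $u^2$ is within $2\delta Y$ of $(0,0,Y)$.

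Now consider any nonsolution point of the box $|s|,|x|\le Y/8$, $|y-Y|\le Y/2$. There $|\Phi_2|\ge|x|Y/8$, so $\max\{|s|,|x|\}\le8f/Y$. The step $(-s,-x,0)$ leads to a solution, so its linearized residual is at most $Cf^2/Y^2$. Consequently, when $f\le Y^4$, the optimal step satisfies

$$\rho\le Cf/Y^2,\qquad f^+\le Cf^2/Y^4,$$

with $C$ independent of $\delta$ and $Y$. For small $\delta$, induction shows that $f_{k+1}\le f_k/2$ for $k\ge2$, that the steps from $u^2$ on have total length at most $C\delta^4Y^2$, and that the iterates remain in the box.

Every sequence therefore converges to, or stops at, a solution with $y\ge Y/2$. Thus the domain of attraction of $0$ does not have density one.

### 3.3 Equality-constrained optimization and the stabilized Newton–Lagrange method

Consider minimizing $\varphi(x)$ subject to $h(x)=0$, with smooth $\varphi$ and $h$. The Lagrange system is (1) with

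$$u=(x,\lambda),\qquad \Phi(u)=\big(\varphi'(x)+h'(x)^{\rm T}\lambda,\ h(x)\big).$$

As observed in [9], the stabilized Newton–Lagrange method (the stabilized sequential quadratic programming method of [14], for equality constraints) is (2) with

$$\Omega(u)=-\sigma(u)\Lambda,\qquad \Lambda=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad \omega\equiv0 .$$

**Corollary 3** *Suppose that $\Phi$ satisfies (A$_m$) at a primal–dual solution, translated to $0$. Let $\sigma(u)=\theta\|\Phi(u)\|^\tau$ with any $\theta>0$ and $\tau\ge m-1$. Then the domain of attraction of the stabilized Newton–Lagrange method contains a dense star-like domain.*

*Proof* Take $\Omega(u)=-\|\Phi(u)\|^\tau\Lambda$. By (4),

$$\|\Phi(u)\|^\tau=O\big(t^{m-2}(\|u_1\|+t^2)\big),$$

so (13) holds with $\nu=1$. Uniformly on $\mathbb S$, the matrix $t^{1-m}\Pi\Omega(td)$ tends to $-\|Ad\|^{m-1}\Pi\Lambda$ if $\tau=m-1$, and to $0$ if $\tau>m-1$. Both limits are continuous on $\mathbb S$ and analytic on $\mathbb S\setminus N$. Theorem 1(d) applies. □

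For $m=2$, this replaces the cone in [9, Corollary 3] by a dense star-like domain, under the same hypotheses and for the same range $\tau\ge1$.

## References

1. Dallas, M.: Anderson acceleration for perturbed Newton methods. arXiv:2508.12513 (2025)
2. Decker, D.W., Kelley, C.T.: Newton's method at singular points. I. SIAM J. Numer. Anal. **17**, 66–70 (1980)
3. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
4. Facchinei, F., Fischer, A., Herrich, M.: An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. Math. Program. **146**, 1–36 (2014)
5. Fischer, A., Izmailov, A.F., Jelitte, M.: Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. Preprint, Optimization Online (2023)
6. Fischer, A., Izmailov, A.F., Solodov, M.V.: Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions. J. Optim. Theory Appl. **180**, 140–169 (2019)
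7. Fischer, A., Izmailov, A.F., Solodov, M.V.: Unit stepsize for the Newton method close to critical solutions. Math. Program. **187**, 697–721 (2021)
8. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. **35**, 95–111 (1980)
9. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
10. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: stability issues. Math. Program. **168**, 475–507 (2018)
11. Izmailov, A.F., Solodov, M.V.: A general perturbed Newtonian framework and critical solutions of nonlinear equations. Set-Valued Var. Anal. **33** (2025)
12. Mannel, F.: On the convergence of Broyden's method and some accelerated schemes for singular problems. arXiv:2111.12393 (2021)
13. Oberlin, C., Wright, S.J.: An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems. Math. Program. **117**, 355–386 (2009)
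14. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. **11**, 253–275 (1998)
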